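\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic,cite}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}

\title{Speedup Bounds for Partitioned Scheduling of
Constrained-Deadline Parallel Real-Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies sporadic, constrained-deadline DAG tasks on $M$ identical
processors when every subtask is pinned to one processor. Reservation-based
federated scheduling has a constant speedup factor with pinned servers, but it
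moves subjobs between these servers. We bound the cost of forbidding such
moves. For partitioned fixed-priority and partitioned EDF scheduling, where
subjobs may take any time from zero to their worst-case execution time, the
optimal speedup factor is $\Theta(\log M/\log\log M)$. The lower bound holds
for every partition and every assignment of fixed priorities to subtasks. We
then give an online algorithm with pinned subtasks and centrally coordinated
reservations whose speedup factor is $O(\sqrt{\log M})$. If the number of
processors used by each task is at most a constant times its average
parallelism, this is optimal up to a factor $O(\sqrt{\log\log M})$, even among
clairvoyant schedulers.
\end{abstract}

\section{Introduction}

Partitioned scheduling fixes at design time the processor on which each piece
of code runs. It avoids migration overheads, and for sequential sporadic tasks
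it costs only a constant factor in speed~\cite{FBB,ChenDM}. The same is true
for parallel tasks with implicit deadlines, modeled as directed acyclic graphs
(DAGs), since federated scheduling~\cite{Li14} can replay a fixed schedule of
each heavy task on dedicated processors.

With constrained deadlines, dedicating processors is too
wasteful~\cite{ChenFed}. Ueter et al.~\cite{Ueter18} recovered a constant
speedup factor, $3+2\sqrt2$, by serving each DAG task with several sequential
reservation servers and partitioning the servers. However, a subjob runs on
whichever server of its task is available, so the code itself still migrates.
We ask how much speed is needed when it does not.

\subsection*{Task Model}

We schedule a finite set of tasks preemptively on $M\ge4$ identical processors.
Task $\tau_i$ has a DAG of \emph{subtasks}, a relative deadline $D_i$, and a
minimum inter-arrival time $T_i\ge D_i$. Each subtask has a positive worst-case
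execution time (WCET). The \emph{work} $C_i$ is the sum of these WCETs, and the
\emph{critical-path length} $L_i$ is their largest sum along a path.

In a \emph{legal} job sequence, the releases of $\tau_i$ are at least $T_i$
apart, and each subjob has an execution time between zero and its WCET. A
subjob with execution time zero finishes as soon as it is ready. A task set is
\emph{feasible} if every legal job sequence has a schedule at speed $1$, with
migration, that meets all deadlines. Releasing all tasks synchronously and
periodically shows that a feasible set satisfies
\begin{equation}\label{eq:nec}
L_i\le D_i,\qquad \sum_{i:D_i\le t}C_i\le Mt,\qquad \sum_i\frac{C_i}{T_i}\le M
\end{equation}
for all $i$ and all $t>0$.

A \emph{partition} maps every subtask to the one processor on which it may
execute. The \emph{footprint} of a task is the set of processors that hold its
subtasks. We consider two standard policies, in which every processor always
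executes its ready subjob of highest priority:
\begin{itemize}
\item \emph{P-FP}: the priorities are given by an arbitrary fixed order of the
subtasks.
\item \emph{P-EDF}: the priorities are given by the absolute deadlines of the
DAG jobs, and a fixed order of the subtasks breaks ties.
\end{itemize}

A partition is \emph{$\rho$-compact} if the footprint of each task $\tau_i$ has
at most $\rho\,C_i/L_i$ processors. For example, the algorithm R-EQUAL
of~\cite{Ueter18}, with its parameter $\gamma=1+\sqrt2$, creates at most
$C_i/L_i$ servers for $\tau_i$. Any binding of subtasks to its partitioned
servers is therefore $1$-compact.

The \emph{speedup factor} of a class of partitions and schedulers is the
infimum of the speeds at which every feasible task set meets all deadlines
under some member of the class.

\subsection*{Related work}

Three lines of work are closest to ours.
\begin{itemize}
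\item \emph{DAG scheduling with migration}: Global EDF has speedup factor
$2-1/M$~\cite{Bonifaci}. Reservation-based federated scheduling~\cite{Ueter18}
was later refined using several parallel paths and gang
reservations~\cite{Ueter23}. These algorithms choose the processor of a subjob
at run time.
\item \emph{Partitioned parallel tasks}: Fonseca et al.~\cite{Fonseca} and
Casini et al.~\cite{Casini} analyze response times of DAG tasks with pinned
subtasks. Baruah~\cite{Baruah15} replays precomputed list schedules under
federated scheduling, whose speedup factor for constrained deadlines is
$\Omega(M)$~\cite{ChenFed}. For rigid gang tasks, stationary
scheduling~\cite{Ueter21} allows fixed processor sets to overlap, whereas
strict partitioning~\cite{Sun} puts tasks of similar parallelism into disjoint
clusters.
\item \emph{The power of migration}: For a known set of sequential jobs,
migration saves only a constant factor~\cite{KP}. Megow and
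Zondervan~\cite{MZ} recently showed that speed $2$ suffices to remove it. For
sequential sporadic tasks, deadline-monotonic partitioning needs speed at most
$3$~\cite{ChenDM}.
\end{itemize}
For constrained-deadline DAG tasks with pinned subtasks, we know of no earlier
speedup bound that is sublinear in $M$. We also know of no superconstant lower
bound for preemptive algorithms that let tasks share processors. In particular,
the task set of~\cite{ChenFed} is schedulable by P-EDF at speed~$1$.

\subsection*{Contributions}

\begin{itemize}
\item P-FP and P-EDF have speedup factor $\Theta(\log M/\log\log M)$
(Theorems~\ref{thm:prio-lower} and~\ref{thm:prio-upper}). The lower bound
covers all partitions, compact or not. It uses subjobs with execution time
zero.
\item An online algorithm with a $1$-compact partition needs only speed
$O(\sqrt{\log M})$ (Theorem~\ref{thm:res-upper}). It coordinates the processors
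at run time, and it is asymptotically better than P-FP and P-EDF.
\item With $O(1)$-compact partitions, every scheduler needs speed
$\Omega(\sqrt{\log M/\log\log M})$, even if it knows all releases and all
subjobs take their WCETs (Theorem~\ref{thm:res-lower}). Hence the constant
speedup factor of R-EQUAL is lost if subtasks are bound to its partitioned
servers.
\end{itemize}
These results are asymptotic, and the constants are not optimized. We prove no
lower bound for the case in which both the partition and the scheduler are
unrestricted.

\section{Issues of Partitioning for Constrained-Deadline Systems}

The following example shows how a pinned parallel job can be stalled by very
little interference.

\begin{example}\label{ex:stall}
A job consists of many short layers separated by barriers, and each layer has
one subtask on each of $w$ processors. Each of these processors also hosts a
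sequential task with WCET $1$ and higher priority. Release the sequential tasks
one after another. For $w$ time units, the parallel job completes at most one
layer per time unit, although only one processor at a time is taken from it.
\end{example}

A better partition avoids this particular conflict. To defeat all partitions,
we use many classes of tasks, each of which can stall the wider classes. Their
deadlines grow geometrically, as in~\cite{ChenFed}.

\begin{definition}
A \emph{layered set} has $n\ge2$ classes, and its parameters are indexed by
class. Class $k$ has $\lfloor M/w_k\rfloor$ tasks, where $w_k\le M$. Each of
them consists of $P_k$ layers of $w_k$ subtasks with WCET $g_k=L_k/P_k$, and
each subtask precedes all subtasks of the next layer. Moreover,
\[
L_{k+1}\ge2L_k,\qquad D_k=8L_k,\qquad T_k=nD_k .
\]
\end{definition}

The total work of class $k$ lies between $ML_k/2$ and $ML_k$.

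\begin{lemma}\label{lem:feasible}
Every layered set is feasible.
\end{lemma}
\begin{proof}
Use global work-conserving scheduling in which lower classes have higher
priority. Suppose that the first deadline miss occurs in class $k$, and
consider the window from the release of that job to its deadline.

Whenever some processor is not executing a class $j\le k$, all ready subjobs of
the job execute, so its longest remaining path shrinks at rate $1$. This
happens for at most $L_k$ time units. A class-$j$ task executes at most
$D_k/T_j+2$ jobs in the window. Thus the classes $j\le k$ execute work at most
\[
\sum_{j\le k}ML_j\Bigl(\frac{D_k}{8nL_j}+2\Bigr)\le ML_k+4ML_k ,
\]
and they occupy all processors for at most $5L_k$ time units. Hence
$D_k\le6L_k$, a contradiction.
\end{proof}

For a given partition, let $W_k(p)$ be the total WCET of the class-$k$ subtasks
on processor $p$. For a layer $A$, let $\mu(A)$ be the largest number of its
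subtasks on one processor.

\begin{lemma}\label{lem:basic}
Suppose that a partitioned layered set can meet its deadlines at speed $s$ when
all tasks are released together and all subjobs take their WCETs. Then
$W_k(p)\le sD_k$ for all $k$ and $p$, and the layers of each class-$k$ task
satisfy $\sum_A\mu(A)g_k\le sD_k$.
\end{lemma}
\begin{proof}
Processor $p$ must execute work $W_k(p)$ within $D_k$ time units. The layers of
a job execute one after another, and layer $A$ takes time at least
$\mu(A)g_k/s$.
\end{proof}

\section{Partitioned Fixed-Priority and EDF Scheduling}

\subsection{Lower Bound}

Let $n\ge2$, $B=16n^4$, and $M\ge B^n$. We use the layered set with
$w_k=L_k=B^k$ and $P_1=1$. For $k\ge2$, we choose $P_k$ so large that
$g_k\le g_{k-1}$ and
\begin{equation}\label{eq:fine}
g_k\Bigl(1+2^M\Bigl\lceil\frac{nD_k}{g_{k-1}}\Bigr\rceil\Bigr)
\le\frac{D_k}{256n}.
\end{equation}
For a given partition, let $X_j=\{p: W_j(p)\ge L_j/8\}$. The next lemma shows
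that the wider classes must almost avoid $X_j$.

\begin{lemma}\label{lem:avoid}
If P-FP or P-EDF meets all deadlines at a speed $s\le n/32$, then for all
$j<k$,
\[
\sum_{p\in X_j}W_k(p)\le\frac{ML_k}{8n}.
\]
\end{lemma}
\begin{proof}
Let $q=\lfloor sD_j/g_k\rfloor+1$. We call a class-$k$ subtask on a processor
$p\in X_j$ \emph{weak}
\begin{itemize}
\item under P-FP, if its priority is lower than that of every class-$j$ subtask
on $p$;
\item under P-EDF, if it is not in the last $q$ layers of its task.
\end{itemize}
Let $a=2n^2w_j$. A class-$k$ layer is \emph{exposed} if its weak subtasks
occupy at least $a$ processors. We split the class-$k$ work on $X_j$ into three
parts.

\emph{Subtasks that are not weak.} We claim that their work is at most
$M(sD_j+g_k)$. Under P-EDF it is at most $Mqg_k$, which suffices.

Under P-FP, fix $p\in X_j$, and let $u$ be the class-$j$ subtask of lowest
priority on $p$. Release the task of $u$ and all class-$k$ tasks together. Let
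$u$ and the non-weak class-$k$ subtasks on $p$ take their WCETs, and let all
other subjobs take time zero. As long as one of these non-weak subjobs is
unfinished, one of them is ready, and it has priority over $u$. Since $u$
finishes within $D_j$ time units, their work is at most $sD_j$. Summing over
$p$ proves the claim.

\emph{Weak subtasks in layers that are not exposed.} Such a layer $A$ has at
most $a\mu(A)$ weak subtasks. By Lemma~\ref{lem:basic}, this part has work at
most $(M/w_k)\,asD_k$.

\emph{Weak subtasks in exposed layers.} Fix a class-$k$ task, called the
\emph{victim}, and a set $Y\subseteq X_j$ of $a$ processors. A \emph{$Y$-layer}
is a layer of the victim with a weak subtask on every processor of $Y$. We
claim that there are at most $\lceil sD_k/g_j\rceil$ such layers.

For a class-$j$ task $\tau_i$, let $b_i$ be the number of its layers that have
a subtask on $Y$. In a \emph{blocking job} of $\tau_i$, one subtask on $Y$ from
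each of these layers takes its WCET, and all others take time zero. Unless it
is preempted, this job runs for exactly $b_ig_j/s$ time units, always on one
processor of $Y$ at a time. The definition of $X_j$ gives
$\sum_ib_iw_jg_j\ge aL_j/8$, and so
\[
\sum_i\frac{b_ig_j}{s}\ge\frac{2n^2L_j}{8s}\ge8nL_j=T_j .
\]
It is therefore legal to release blocking jobs back to back from time $0$,
cycling through the tasks with $b_i>0$. We also release the victim at time $0$.
\begin{itemize}
\item Under P-FP, let $t^*=D_k$. The weak subjobs of the victim take their
WCETs, and its other subjobs take time zero.
\item Under P-EDF, let $t^*=D_k-D_j$. All subjobs of the victim take their
WCETs. Blocking jobs released before $t^*$ have earlier deadlines than the
victim, and its last $q$ layers take more than $D_j$ time units.
\end{itemize}
In both cases, no blocking job is delayed before $t^*$, and all $Y$-layers must
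finish by $t^*$.

Cut $[0,t^*)$ into half-open pieces of length $g_j/s$, of which the last may be
shorter. Throughout each piece, one fixed processor of $Y$ executes a blocking
job. A $Y$-layer that becomes ready in this piece needs that processor, so it
finishes after the piece ends. Hence at most one $Y$-layer becomes ready in
each piece, which proves the claim.

Every exposed layer is a $Y$-layer of its task for one of at most $2^M$ sets
$Y$. The third part thus has work at most $Mg_k2^M\lceil sD_k/g_j\rceil$.

\emph{Summing up.} By the choice of $B$, both $sD_j$ and $asD_k/w_k$ are at
most $D_k/(256n)$. With Eq.~\eqref{eq:fine} and $g_j\ge g_{k-1}$, the three
parts add up to at most $3MD_k/(256n)\le ML_k/(8n)$.
\end{proof}

\begin{theorem}\label{thm:prio-lower}
Let $n\ge2$ and $M\ge(16n^4)^n$. There is a feasible constrained-deadline task
set such that, for every partition, every order of the subtasks, and every
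speed $s<n/32$, each of P-FP and P-EDF misses a deadline on some legal job
sequence (in which subjobs may take time zero). Their speedup factors are
therefore $\Omega(\log M/\log\log M)$.
\end{theorem}
\begin{proof}
The layered set above is feasible by Lemma~\ref{lem:feasible}. Suppose that all
deadlines are met at speed $s<n/32$.

Class $k$ has work at least $ML_k/2$. At most $ML_k/8$ of it lies outside
$X_k$. By Lemma~\ref{lem:avoid}, at most $ML_k/8$ lies on
$X_1\cup\dots\cup X_{k-1}$. So at least $ML_k/4$ lies on
$X_k\setminus(X_1\cup\dots\cup X_{k-1})$. By Lemma~\ref{lem:basic}, this set
has at least $M/(32s)>M/n$ processors. These $n$ sets are disjoint, a
contradiction.

The largest admissible $n$ is $\Theta(\log M/\log\log M)$.
\end{proof}

\subsection{A Matching Partition}

The \emph{template} of $\tau_i$ on $m$ \emph{lanes} is a non-preemptive list
schedule of its DAG on $m$ unit-speed processors, computed with the WCETs. Its
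length is at most $C_i/m+L_i$~\cite{Graham}, and it equals $C_i$ if $m=1$. We
pin each lane to one processor.

The proof of Theorem~\ref{thm:prio-lower} suggests keeping tasks of very
different parallelism apart, as strict partitioning~\cite{Sun} does. The next
lemma adapts deadline-monotonic partitioning~\cite{FBB,ChenDM} to clusters of
processors.

\begin{lemma}\label{lem:cluster}
Consider $N$ disjoint clusters of $b$ processors each, and tasks whose
templates on $b$ lanes have lengths $E_i$. Suppose that, for all $i$ and $t>0$,
\[
E_i\le\alpha D_i,\quad \sum_{i:D_i\le t}E_i\le\beta Nt,\quad
\sum_i\frac{E_i}{T_i}\le\beta N .
\]
Then the tasks can be assigned to clusters, and their subtasks ordered, so that
P-FP and P-EDF meet all deadlines at any speed $s>\alpha+2\beta$.
\end{lemma}
\begin{proof}
Index the tasks by non-decreasing relative deadline, and assign them in this
order. Put $\tau_k$ into the cluster that minimizes $\sum(1+D_k/T_i)E_i$,
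summed over the tasks already in it. These sums add up to at most
$2\beta ND_k$. From now on, all sums range over one cluster. Each of its tasks
$\tau_k$ satisfies
\begin{equation}\label{eq:fit}
E_k+\sum_{i<k}\Bigl(1+\frac{D_k}{T_i}\Bigr)E_i<sD_k .
\end{equation}

Order the subtasks first by task index and then by starting time in the
template. Suppose that the first deadline miss in the cluster occurs at time
$d$. Before $d$, each task has at most one pending job, and all processors of
the cluster rank the pending jobs in the same way. Call the highest-ranked one
the \emph{leader}.

We claim that once a job has led for a total time $x/s$, it has finished every
subjob that the template finishes by time $x$. We use induction on the starting
times in the template. Let subtask $v$ occupy $[x_1,x_2)$ in the template. Once
the job has led for time $x_1/s$, the predecessors of $v$ and the earlier
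subtasks of its lane are finished. From then on, $v$ executes whenever the job
leads, until $v$ is finished. This proves the claim, so a job of $\tau_i$ leads
for at most $E_i/s$ time units.

Under P-FP, let $\tau_k$ be the task that misses its deadline. Let $[t_0,d)$ be
the longest interval throughout which some job of a task $\tau_i$ with $i\le k$
is pending. Then $t_0+D_k\le d$, and the leaders during $[t_0,t_0+D_k)$ are
jobs of such tasks released in that interval. Hence
$sD_k\le\sum_{i\le k}\lceil D_k/T_i\rceil E_i$. As $D_k\le T_k$, this
contradicts Eq.~\eqref{eq:fit}.

Under P-EDF, let $[d-t,d)$ be the longest interval throughout which some job
with deadline at most $d$ is pending. Its leaders have their releases and
deadlines in $[d-t,d]$. Let $\tau_k$ be the last task of the cluster with
$D_k\le t$. Since $D_k\le T_k$,
\[
st\le\frac{t}{D_k}E_k+\sum_{i<k}\Bigl(1+\frac{t}{T_i}\Bigr)E_i .
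\]
Multiplying by $D_k/t\le1$ again contradicts Eq.~\eqref{eq:fit}.
\end{proof}

\begin{theorem}\label{thm:prio-upper}
Let $h$ be the smallest positive integer with $h^h\ge M$. For every
constrained-deadline task set that satisfies Eq.~\eqref{eq:nec}, a $1$-compact
partition and an order of the subtasks can be computed in polynomial time such
that P-FP and P-EDF meet all deadlines at speed $11h=O(\log M/\log\log M)$.
\end{theorem}
\begin{proof}
Group $1$ contains the tasks with $C_i/D_i\le h$. For $2\le u\le h$, group $u$
contains those with $h^{u-1}<C_i/D_i\le h^u$. This covers all tasks, because
$C_i/D_i\le M$. Group $u$ receives $N$ clusters of $b$ processors, where
\[
b=\min\{h^{u-1},\lfloor M/h\rfloor\},\qquad
N=\Bigl\lfloor\frac{M}{hb}\Bigr\rfloor\ge\frac{M}{2hb}.
\]
Thus each group uses at most $M/h$ processors.

Every task of the group has $b\le\max\{1,C_i/D_i\}\le C_i/L_i$. So the
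partition is $1$-compact, and $E_i\le C_i/b+L_i\le2C_i/b$. By
Eq.~\eqref{eq:nec}, we may take $\beta=4h$. For either value of $b$ we have
$C_i/b\le2hD_i$, so we may take $\alpha=2h+1$. Lemma~\ref{lem:cluster} applies,
since $10h+1<11h$.
\end{proof}

\section{Reservations with Pinned Subtasks}

\subsection{Basic Concepts}

To go below Theorem~\ref{thm:prio-lower}, we switch all lanes of a job on and
off together, as in a gang reservation~\cite{Ueter21,Ueter23}. Several
reservations may be on at once on one processor, and each of them receives a
fixed share of its speed. This prevents the stall in Example~\ref{ex:stall}. It
remains to keep every reservation on for long enough while only few of them
overlap.

Assume Eq.~\eqref{eq:nec}, and let $M'$ be the power of two with
$M/4<M'\le M/2$. Tasks with $C_i\le D_i$ are \emph{light}. They run
sequentially on $M-M'$ processors, where speed $6$ suffices by
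Lemma~\ref{lem:cluster} with $b=\alpha=1$ and $\beta=2$. The other tasks are
\emph{heavy} and use the remaining $M'$ processors. We consider only these
tasks and processors in the construction below.

\emph{Lanes and slots.} Let $m_i$ be the smallest number in $\{1,2,4,\dots\}$
that is at least $C_i/(8D_i)$. Then $m_i\le C_i/D_i$ and $m_i\le M'/2$, and the
template on $m_i$ lanes has length at most $9D_i$.

An interval is \emph{dyadic} if it has the form $[x2^y,(x+1)2^y)$ with integers
$x$ and $y$. Let $d_i$ be the number of the form $2^y$ in $(D_i/4,D_i/2]$. The
\emph{slot} of a job of $\tau_i$ is the first dyadic interval of length $d_i$
that starts at or after its release. The slot ends before the deadline.

\emph{Strips and cells.} Let $\omega=\lceil\sqrt{\log_2M'}\rceil$ and
$R=2^\omega$. Arrange the processors in $R$ rows and $M'/R$ columns. For each
\emph{level} $\ell=1,\dots,\omega$, divide the columns into consecutive
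\emph{strips} of
\[
z_\ell=\min\{R^{\omega-\ell},M'/R\}
\]
columns. For $\ell>1$, each level-$\ell$ strip lies in a strip of level
$\ell-1$, its \emph{parent}. The rows divide each strip into $R$ \emph{cells}.

A task and its jobs have level $\ell$ if
$R^{\omega-\ell}\le m_i<R^{\omega-\ell+1}$. Every heavy task has a level,
because $m_i<M'\le R^\omega$. Moreover, $m_i/z_\ell$ is an integer between $1$
and $R/2$. The footprint of the task will consist of $m_i/z_\ell$ cells of one
level-$\ell$ strip.

\begin{lemma}\label{lem:place}
Such footprints can be chosen so that the following holds for every legal job
sequence, processor $p$, and dyadic interval $J$. The slots contained in $J$ of
the jobs whose footprints contain $p$ have total length at most $73|J|$.
\end{lemma}
\begin{proof}
Place the tasks in order of non-decreasing level. When placing a task $\tau_i$
of level $\ell$, call a processor \emph{crowded} if it already hosts $32$ tasks
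with $d_j=d_i$, or if its tasks satisfy $\sum_jd_j/T_j\ge8$.

Tasks with $d_j=d_i$ have $2d_i\le D_j<4d_i$. Hence Eq.~\eqref{eq:nec} and
$m_j\le C_j/D_j$ give
\[
\sum_{j:d_j=d_i}m_j\le2M<8M',\qquad
\sum_j\frac{m_jd_j}{T_j}\le\frac M2<2M' .
\]
So fewer than $M'/2$ processors are crowded. At this point, all processors of a
level-$\ell$ cell host the same tasks. Therefore some level-$\ell$ strip has at
least $R/2$ cells without a crowded processor, and we place $\tau_i$ in such
cells.

In the end, each processor hosts at most $32$ tasks of each slot length, and
its tasks satisfy $\sum_jd_j/T_j\le9$. A task $\tau_j$ has no slot in $J$ if
$d_j>|J|$. Otherwise, its jobs with a slot in $J$ are released in an interval
of length $|J|$, so there are at most $1+|J|/T_j$ of them. The total length is
thus at most $32\cdot2|J|+9|J|$.
\end{proof}

Let $S_p^J(t)$ be the number of jobs counted in Lemma~\ref{lem:place} whose
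slots contain $t$, and let $\lambda=1+1/146$. The next lemma is a standard
estimate of John--Nirenberg type~\cite{JN}.

\begin{lemma}\label{lem:moment}
$\int_J\lambda^{S_p^J(t)}\,dt\le2|J|$.
\end{lemma}
\begin{proof}
Dyadic intervals with a common point are nested. Hence, for $k\ge1$, the
integral $\int_J\binom{S_p^J(t)}{k}dt$ is at most the sum of $|I_k|$ over all
sequences of $k$ jobs on $p$ with slots
$J\supseteq I_1\supseteq\dots\supseteq I_k$. Applying Lemma~\ref{lem:place} $k$
times bounds this sum by $73^k|J|$. The claim follows from
$\lambda^S=\sum_{k\ge0}146^{-k}\binom Sk$.
\end{proof}

\subsection{Scheduling the Reservations}

We measure overlap by an exponential potential, as is common in online load
balancing~\cite{Aspnes}. For a set $\cA$ of jobs and a level-$\ell$ strip $Q$,
let
\[
\Phi_Q(\cA)=\sum_{\text{cells }c\text{ of }Q}\lambda^{\eta(c)},
\]
where $\eta(c)$ is the number of jobs in $\cA$ of level at most $\ell$ whose
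footprints contain $c$.

The scheduler considers the dyadic intervals with lengths between $\min_id_i$
and $\max_id_i$. We call the shortest ones \emph{ticks}. When such an interval
$J$ begins, Algorithm~\ref{alg} computes a set $\cA(J)$ of jobs. Intervals that
begin together are processed from longest to shortest. We write $J^+$ for the
dyadic interval of length $2|J|$ that contains $J$, and we set
$\cA(J^+)=\emptyset$ if $|J|=\max_id_i$.

During a tick $J$, exactly the jobs in $\cA(J)$ are \emph{on}. This rule is
online, since a job is released no later than the start of its slot.

\begin{algorithm}[t]
\caption{Computing $\cA(J)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\cA\leftarrow\cA(J^+)\cup\{\text{jobs with slot }J\}$
\FOR{$\ell=1,\dots,\omega$ and each level-$\ell$ strip $Q$}
\WHILE{$\Phi_Q(\cA)>4^\ell R$}
\STATE among the level-$\ell$ jobs of $\cA$ placed in $Q$, remove one with the
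longest slot
\ENDWHILE
\ENDFOR
\STATE $\cA(J)\leftarrow\cA$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:overlap}
Algorithm~\ref{alg} is well defined, and $\Phi_Q(\cA(J))\le4^\ell R$ for every
level-$\ell$ strip $Q$. At any time, each processor lies in the footprints of
at most $305\omega$ jobs that are on.
\end{lemma}
\begin{proof}
Suppose that no level-$\ell$ job placed in $Q$ remains. Then $\Phi_Q=R$ if
$\ell=1$, and otherwise $\Phi_Q$ equals the potential of the parent strip. In
both cases $\Phi_Q\le4^{\ell-1}R$, so the loop stops. Later removals do not
increase any potential. At level $\omega$, the bound gives
$\lambda^{\eta(c)}\le4^\omega R=8^\omega$ for every cell $c$. Finally,
$\log_\lambda8<305$.
\end{proof}

\begin{lemma}\label{lem:half}
Every job is on for at least half of its slot.
\end{lemma}
\begin{proof}
Consider a job of level $\ell$ with slot $J$ that is placed in strip $Q$. For
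each cell $c$ of $Q$, fix a processor $p(c)$ in $c$. Let $\eta_0(c)$ be the
number of jobs in $\cA(J^+)$ of level less than $\ell$ whose footprints contain
$c$. Then
\[
\sum_c\lambda^{\eta_0(c)}\le4^{\ell-1}R .
\]
This is immediate if $\ell=1$ or $\cA(J^+)=\emptyset$. Otherwise it is
Lemma~\ref{lem:overlap} for the parent of $Q$. By Lemma~\ref{lem:moment}, the
function
\[
\Psi(t)=\sum_c\lambda^{\eta_0(c)+S_{p(c)}^J(t)}
\]
has average at most $2\cdot4^{\ell-1}R$ over $J$.

Suppose that the job is not on at time $t\in J$. Then it was removed while some
interval $J'$ with $t\in J'\subseteq J$ was processed. Consider the jobs
counted in $\Phi_Q$ just before this removal. All their slots contain $t$. Those
of level $\ell$ have slots inside $J$, because longer slots are removed first.
Any job whose slot is not inside $J$ therefore has level less than $\ell$. Its
slot contains $J^+$, so it belongs to $\cA(J^+)$.

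It follows that $\eta(c)\le\eta_0(c)+S_{p(c)}^J(t)$ for all $c$, and thus
$\Psi(t)>4^\ell R$. By Markov's inequality, this holds on at most half of $J$.
\end{proof}

\subsection{Competitiveness}

\begin{theorem}\label{thm:res-upper}
For every constrained-deadline task set that satisfies Eq.~\eqref{eq:nec}, a
$1$-compact partition can be computed in polynomial time for which an online
scheduler meets all deadlines at speed $O(\sqrt{\log M})$.
\end{theorem}
\begin{proof}
The partition above is $1$-compact, since $m_i\le C_i/D_i\le C_i/L_i$ for heavy
tasks. While a heavy job is on, we advance its template at rate $72$. If a
subjob finishes early, the rest of its share stays unused. By
Lemma~\ref{lem:half}, the template can advance by $36d_i>9D_i$ within the slot,
so the job meets its deadline.

To obtain an ordinary preemptive schedule, cut each tick at the times at which
some advancing template starts or finishes a subtask. These times are known when
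the tick begins. Within one piece, each job needs each processor for at most one
subjob, whose predecessors finished in earlier pieces. Each processor can
therefore serve these shares one after another. By Lemma~\ref{lem:overlap},
speed $72\cdot305\,\omega=O(\sqrt{\log M})$ suffices.
\end{proof}

Theorems~\ref{thm:prio-upper} and~\ref{thm:res-upper} extend, at twice the
speed, to feasible arbitrary-deadline sets with $L_i\le T_i$. Indeed, replacing
$D_i$ by $\min\{D_i,T_i\}$ increases the middle sum in Eq.~\eqref{eq:nec} by at
most $t\sum_iC_i/T_i\le Mt$.

We now show that no scheduler does much better with a compact partition. The
proof puts a price on processor time, which is high when many tasks of a
processor are active together. Such moments are rare on one processor, but a
wide layer encounters them whenever it runs.

\begin{theorem}\label{thm:res-lower}
Let $n\ge2$ and $\rho\ge1$ be integers with $M\ge n^{9\rho n^2}$. There is a
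feasible constrained-deadline task set with the following property. For every
$\rho$-compact partition and every speed $s<n/256$, some legal job sequence, in
which all subjobs take their WCETs, has no schedule that respects the partition
and meets all deadlines.

Hence the speedup factor of $\rho$-compact partitions under arbitrary
schedulers is $\Omega(\sqrt{\log M/\log\log M})$ for constant $\rho$, and it is
unbounded whenever $\rho=o(\log M)$.
\end{theorem}
\begin{proof}
Let $\Delta=\rho n$ and $Z=n^\Delta$, so that $Z\ge\max\{4,2^n,\Delta\}$. Take
the layered set with
\[
w_k=Z^{9k},\qquad L_k=2^k,\qquad P_k=P=8Z^2 .
\]
It is feasible by Lemma~\ref{lem:feasible}. Suppose that, for some
$\rho$-compact partition and some $s<n/256$, every legal job sequence with full
WCETs has a schedule that meets all deadlines.

\emph{Releases.} Each task $\tau_i$ draws $o_i$ independently and uniformly
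from $\{0,\dots,n-1\}$. If it has class $k$, it releases a job at each time
$(o_i+xn)D_k<D_n$, where $x=0,1,\dots$. For each outcome, fix a schedule that
meets all deadlines.

For $t\in[0,D_n)$, let $\xi_i(t)=n$ if $t$ lies in the half-open window from
the release to the deadline of a job of $\tau_i$, and let $\xi_i(t)=0$
otherwise. For fixed $t$, these variables are independent and have mean $1$.
They are constant on each \emph{atom} $[xD_1,(x+1)D_1)$.

\emph{Prices.} For each processor, split the tasks that use it into as few
groups of size at most $\Delta$ as possible. The footprints have total size at
most $\rho nM=\Delta M$, so there are at most $2M$ groups altogether. The price
of a group $G$ is
\[
y_G(t)=\prod_{\tau_i\in G}\xi_i(t).
\]
It lies in $[0,Z]$ and has mean $1$. For a subtask $v$, let $G(v)$ be the group
of its task on its processor. Executing $v$ at time $t$ costs $y_{G(v)}(t)$ per
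unit of work. A processor executes work at rate at most $s$, so
\begin{equation}\label{eq:cost}
\Ex[\text{total cost}]\le2MsD_n .
\end{equation}

\emph{The price of a layer.} Fix a class-$k$ task and an interval
$J=[xD_k,(x+1)D_k)\subseteq[0,D_n)$. This interval consists of at most $Z$
atoms. Call a layer $A$ of the task \emph{flat} if $\mu(A)\le16n$.
Lemma~\ref{lem:basic} gives $\sum_A\mu(A)\le8sP\le8nP$, so at least $P/2$
layers are flat. For a flat layer $A$, let
\[
f_A(t)=\sum_{v\in A}y_{G(v)}(t),\qquad f_A^{\min}=\min_{t\in J}f_A(t).
\]

Condition on the values $o_i$ of all tasks of class at least $k$. Their
variables $\xi_i$ are constant on $J$. Hence the conditional mean $F_A$ of
$f_A(t)$ is the same for all $t\in J$, and $\Ex[F_A]=w_k$.

If $k=1$, then $f_A(t)=F_A$. If $k>1$, the terms of two subtasks $v,v'\in A$
are conditionally independent unless $G(v)$ and $G(v')$ share a task of class
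less than $k$. The group $G(v)$ has at most $\Delta$ such tasks. Each of them
uses at most $\rho w_{k-1}$ processors, and each processor holds at most $16n$
subtasks of $A$. So each $v$ has at most $16\Delta^2w_{k-1}$ dependent partners
$v'$. Each covariance is at most $Z^2$, and the conditional variance of
$f_A(t)$ is therefore at most
\[
16\Delta^2Z^2w_kw_{k-1}\le16Z^{-5}w_k^2 .
\]
Thus $\Ex|f_A(t)-F_A|\le4Z^{-5/2}w_k$ for every $k$. Summing over the atoms of
$J$ gives
\begin{equation}\label{eq:min}
\Ex[f_A^{\min}]\ge w_k-4Z^{-3/2}w_k\ge w_k/2 .
\end{equation}

\emph{The cost of a job.} Suppose that $J$ is the window of a job of the task.
Its layers execute one after another, so each boundary between atoms is crossed
by at most one layer. All but at most $Z$ layers therefore execute within a
single atom. Such a layer costs at least $g_kf_A^{\min}$ if it is flat. Since
$f_A^{\min}\le Zw_k$, the cost of the task during $J$ is at least
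\[
g_k\Bigl(\sum_{A\text{ flat}}f_A^{\min}-Z^2w_k\Bigr).
\]
This bound also holds if $J$ is not a window of the task, because then every
$f_A$ vanishes on $J$. By Eq.~\eqref{eq:min}, its expectation is at least
$g_kw_k(P/4-Z^2)=w_kL_k/8$.

Summing over all classes, tasks, and intervals $J$, we obtain
\[
\Ex[\text{total cost}]\ge\sum_{k=1}^n\frac{M}{2w_k}\cdot\frac{D_n}{D_k}\cdot
\frac{w_kL_k}{8}=\frac{nMD_n}{128}.
\]
With Eq.~\eqref{eq:cost}, this gives $s\ge n/256$, a contradiction. The
asymptotic statements follow by taking the largest $n$ with
$9\rho n^2\log n\le\log M$.
\end{proof}

\subsection*{Future research}

Three questions remain open. The first is the gap of order
$\sqrt{\log\log M}$ between Theorems~\ref{thm:res-upper}
and~\ref{thm:res-lower}. The second is whether Theorem~\ref{thm:prio-lower}
still holds when every subjob is padded to its WCET, or when the DAGs have size
polynomial in $M$; our construction uses exponentially many layers. The third
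is whether a constant speedup factor is possible when both the partition and
the scheduler are unrestricted. By our lower bounds, such an algorithm could be
neither P-FP nor P-EDF, and on some task sets it would have to spread a task
over $\Omega(\log M)\cdot C_i/L_i$ processors.

\end{document}
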